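# Covert Execution of Adaptive Bandit Algorithms in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the time needed to run an arbitrary adaptive bandit algorithm undetected by an adversary who sees each pull as a bounded mean shift in Gaussian noise. We give an explicit cost for every sequence of pulls. At any fixed divergence level $\eta\le1$, this cost equals, up to polylogarithmic factors, the least time in which the sequence can be hidden by the choice of timing. One online scheduler attains it for all sequences, and a quadratic detector defeats every substantially faster schedule. For scalar observations the converse extends to all policies, and the cost is the chi-square formula of Chang and Bloch with the displacement of the signal replaced by its 4/3-variation. For vector observations, we exhibit a tree-structured best arm identification problem on which that formula underestimates the time needed by every covert policy by a polynomial factor.**

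## I. Introduction

A bandit algorithm chooses each arm from the rewards it has already seen, and its efficiency is usually measured by its number of pulls [1], [2]. When the pulls must also go unnoticed, the agent has to idle between them, and the relevant resource becomes time. The square root law of covert communication [3]–[5] and covert sensing [6] suggests that $M$ pulls take about $M^2$ steps.

Chang and Bloch [7], [8] made this precise for best arm identification on a fixed bandit with vanishing error probability. Their time is $M^2\chi_2(\bar q\|q_0)/(2\eta)$, where $\bar q$ is the adversary's output distribution averaged over the pulls, $q_0$ is the idle distribution, and $\eta$ is the divergence budget. The arm frequencies of their policy quickly settle, and their converses are restricted to similar policies. The formula accordingly ignores the order of the pulls. Tree search and other procedures that keep adapting cannot reorder their pulls, because each stage determines the next. We ask how long such an algorithm must take to run covertly.

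We answer this question for every sequence of pulls, up to polylogarithmic factors, against a Gaussian adversary with bounded means. The bounds are non-asymptotic and uniform in the number of arms and the rewards. They show that the chi-square formula misses one obstruction. Pulls that cancel on average still leave energy at intermediate time scales. Once this energy is accounted for, random timing defeats every detector. Our bounds do not recover the exact constant of [7].

Hiding a signal by one random delay is studied in [9], [10]. The closest mathematical work concerns the detection of a lattice path [11], [12], which corresponds roughly to pulls with mutually orthogonal means. The hiding strategy in [11] uses the unpredictable paths of [13], [14], from which we borrow the idea of perturbing the speed at every scale. That analysis counts intersections, whereas our overlaps have arbitrary signs and must be made to cancel. Our time change is a random homeomorphism of Dubins–Freedman type [15]. The exponent 4/3 parallels Cheridito's threshold 3/4 for hiding fractional Brownian motion in Brownian motion [16].

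## II. Notation

We write $[i;j]=\{i,\dots,j\}$, $\lg x=1+\log_2x$ and $\mathcal H=\{1,2,4,\dots\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Relative entropy in nats is $D$, and $\chi_2(p\|q)=\int(p-q)^2/q\ge D(p\|q)$.

Matrices carry the Frobenius norm and inner product. Positive semidefinite matrices have nonnegative inner products. On such matrices the norm is therefore monotone for $\preceq$, and its square is superadditive. We write $x^{\otimes2}=xx^{\mathsf T}$ and use

$$\Big(\sum_{l=1}^kx_l\Big)^{\otimes2}\preceq k\sum_{l=1}^kx_l^{\otimes2}.\tag{1}$$

A *block* is a set $[k2^j+1;(k+1)2^j]$ with integers $j,k\ge0$. The set $\mathcal B_n$ of blocks contained in $[1;n]$ has at most $\lg n$ different sizes. Every finite interval of positive integers is a disjoint union of blocks, with at most two of each size.

## III. Problem Formulation

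At time $t$, Alice selects $A_t\in[0;K]$ and receives a reward drawn from $\nu_{A_t}$. The null arm $0$ has a known reward distribution, and the other distributions are arbitrary. Willie receives

$$Z_t\sim q_{A_t}=\mathcal N(m_{A_t},I_d),\qquad m_0=0,\quad\|m_a\|\le1.$$

Alice knows the means $m_a$. Willie's noise is independent of everything she observes. The adversary of [7] is the case $d=1$. A policy idles after its stopping time $\tau$, and it is *$\eta$-covert* if $D(P_{Z^n}\|q_0^{\otimes n})\le\eta$ for every $n$ and every bandit under consideration. Throughout, $0<\eta\le1$.

An *algorithm* is a possibly randomized policy that never idles before stopping. A *schedule* of a sequence $\mathbf a=(a_1,\dots,a_M)$ of non-null arms is a choice of times $t_1<\dots<t_M$ at which to pull them. An *online scheduler* learns $a_{i+1}$ only after performing pull $i$. For $B\subset[1;M]$, let $U_B=\sum_{i\in B}m_{a_i}$.

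**Definition 1** (Cost)**.** *The cost of $\mathbf a$ is*

$$T(\mathbf a)=M+\sup_{h\in\mathcal H}\ \min_{\mathcal S}\Big\{h|\mathcal S|+\frac1h\Big\|\sum_{B\in\mathcal B_M\setminus\mathcal S}U_B^{\otimes2}\Big\|^2\Big\},\tag{2}$$

*where $\mathcal S$ ranges over the subsets of $\mathcal B_M$ that contain no singleton.*

The first theorem shows that this much time suffices.

**Theorem 2.** *There is a randomized online scheduler, depending only on $\eta$ and the means $m_a$, such that for every finite or infinite sequence of requests, $D(P_{Z^n}\|q_0^{\otimes n})\le\eta$ for all $n$ and, for every $M$,*

$$t_M\le C\eta^{-1}\,T(a_1,\dots,a_M)\,\lg^9T(a_1,\dots,a_M).$$

*It turns every algorithm into an $\eta$-covert policy with the same distribution of non-null pulls, their rewards, and the final decision.*

The second theorem shows that this much time is necessary.

**Theorem 3.** *(a) Let $n\ge M$, $\rho\ge1$ and $T(\mathbf a)\ge300\rho^2n\lg^4n$. Some test that thresholds a quadratic form of $Z^n$ has false alarm probability at most $8/\rho^2$ and misses each schedule of $\mathbf a$ in $[1;n]$ with probability at most $24/\rho$. Moreover, if a fixed sequence $\mathbf a$ has an $\eta$-covert random schedule in $[1;n]$, then $T(\mathbf a)\le Cn\lg^4n$.*

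*(b) Under any $\eta$-covert policy and for any $\epsilon\in(0,1)$, the sequence of non-null arms pulled up to time $n$ has cost at most $C\epsilon^{-2}dn\lg^6n$ with probability at least $1-\epsilon$.*

Theorems 2 and 3(a) do not depend on $d$, and the latter allows the sequence to be known in advance. Part (b) also covers policies that randomize their arms or add pulls to mask others.

For bounded $d$, covert learning thus reduces to ordinary learning with the cost (2). Fix any identification task, an error probability $\delta$, and a bandit $\nu$. Let $n_p^*\ge1$ be the least $n$ such that some $\eta$-covert policy with error at most $\delta$ has $\mathbb P_\nu(\tau\le n)\ge p$. Let $T_p^*$ be the infimum of the $H\ge1$ such that some algorithm with error at most $\delta$ stops with cost at most $H$ with $\mathbb P_\nu$-probability at least $p$.

**Corollary 4.** *For $0<\epsilon<p\le1$,*

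$$n_p^*\le C\eta^{-1}T_p^*\lg^9T_p^*,\qquad T^*_{p-\epsilon}\le C\epsilon^{-2}d\,n_p^*\lg^6n_p^*.$$

The first inequality is Theorem 2. For the second, simulate the idle steps of the policy internally and apply Theorem 3(b).

To compare with [7], let $T_0(\mathbf a)=M+M^2\chi_2\big(\frac1M\sum_iq_{a_i}\|q_0\big)$. The functions $\phi_a=q_a/q_0-1$ satisfy $\langle\phi_a,\phi_b\rangle=e^{\langle m_a,m_b\rangle}-1$ in $L^2(q_0)$, and

$$x^2/3\le e^x-1-x\le x^2\qquad(|x|\le1).\tag{3}$$

Hence $T_0(\mathbf a)$ is within a factor $3$ of

$$M+\Big\|\sum_im_{a_i}^{\otimes2}\Big\|^2+\|U_{[1;M]}\|^2.\tag{4}$$

**Proposition 5.** *(a) We always have $T_0\le CT\lg^2M$. If $\langle m_a,m_b\rangle\ge0$ for all arms, then also $T\le CT_0\lg^2M$.*

*(b) If $d=1$, then $T(\mathbf a)$ is within a factor $C\lg^2M$ of*

$$M+\Big(\sum_im_{a_i}^2\Big)^2+\max_{\mathcal P}\Big(\sum_{I\in\mathcal P}|U_I|^{4/3}\Big)^{3/2},\tag{5}$$

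*where $\mathcal P$ ranges over the partitions of $[1;M]$ into intervals.*

The terms of (2) have a direct meaning. Suppose that Willie sums his observations over windows of length $h$. Alice can stretch a block beyond one window by spending $h$ steps. The remaining blocks add up, without cancellation, in the sum of the outer products of the window sums. Over $n$ steps, a perturbation of that matrix larger than $\sqrt{nh}$ is visible.

For example, take $d=1$ and an even number $R$ of runs of $N$ pulls, with means alternating between $\beta$ and $-\beta$. The last term of (4) vanishes, while the last term of (5) is $\beta^2N^2R^{3/2}$.

This exponent also appears when Alice is free to choose her arms. In the *tree bandit*, the arms are the binary strings of lengths $1,\dots,R$, and $\theta\in\{0,1\}^R$ is unknown. Rewards are Gaussian with unit variance. Their mean is $2\Delta$ at $\theta$, $\Delta$ at its proper prefixes, and $0$ elsewhere. A string of length $r$ has $m_a=\beta(e_{r\bmod d}-\frac1d\mathbf 1)$, where $e_0,\dots,e_{d-1}$ is the standard basis.

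**Theorem 6.** *Fix $\eta$ and $\delta\in(0,1/2]$. Let $2\le d\le R$ be powers of two, with $R$ sufficiently large, and suppose that*

$$R^{-10}\le\Delta\le R^{-2},\qquad d^{-3/2}R^{-1/2}\le\beta^2\le(d/R)^{1/2}.$$

*Up to factors polylogarithmic in $R$, the least deadline by which an $\eta$-covert policy identifies the best arm with error at most $\delta$ for every $\theta$ is*

$$n_0=\beta^2\Delta^{-4}R^{3/2}d^{-1/2}.$$

*On the other hand, some algorithm with error at most $\delta$ has $T_0=O(\beta^4\Delta^{-4}R^2d^{-1}\lg^2R)$.*

For $d=R$ and $\beta=1/R$, the chi-square formula is thus too small by a factor $R^{2-o(1)}$.

## IV. Proof of Theorem 2

The scheduler gives each request a *virtual time* $s_i$, determined by the requests so far, and maps virtual time to real time at random. We begin with the random map.

Real time is divided into consecutive epochs $J=2,3,\dots$. Epoch $J$ has $2^J$ *frames*, each of $\lambda_J=\lceil C_1J^8/\eta\rceil$ steps, where $C_1$ is a large absolute constant. The frames are the leaves of a complete binary tree of depth $J$. Let $|v|$ be the number of leaves under node $v$.

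The root receives the virtual interval $(2^{J-1}-2,2^J-2]$. An internal node with interval $I_v=(x,y]$ divides it between its children at $x+\frac{1+\xi_v}2(y-x)$. The variables $\xi_v$ are independent and uniform on $[-\frac1{2J},\frac1{2J}]$. Since $(1\pm\frac1{2J})^J\in[\frac12,2]$,

$$|v|/4\le|I_v|\le|v|.\tag{6}$$

> **Algorithm 1: Covert Scheduler**
>
> **Initialization:** Set $s_0:=0$ and $\Sigma_h:=0$ for all $h\in\mathcal H$.
>
> **On receiving request $a_i$:**
> 1. Set $s_i:=s_{i-1}+1$.
> 2. For each block $B$ with $\max B=i$ and each $h\in\mathcal H$, compute $x:=\|\Sigma_h+U_B^{\otimes2}\|^2-\|\Sigma_h\|^2$.
>    - If $|B|=1$ or $x\le h^2$, *keep* $B$ at scale $h$: add $U_B^{\otimes2}$ to $\Sigma_h$ and add the charge $x/h$ to $s_i$.
>    - Otherwise, *cut* $B$ at scale $h$: add the charge $h$ to $s_i$.
> 3. Pull $a_i$ at a uniformly random step of the frame $f$ with $s_i\in I_f$.

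At any stage nothing has been cut at sufficiently large scales, so the charges at those scales form a convergent geometric series. Since $s_{i+1}\ge s_i+1$ and $|I_f|\le1$, successive pulls occupy strictly later frames. The scheduler is therefore causal.

The requests of an algorithm are independent of the scheduler's randomness and of Willie's noise. By convexity of $D$, it suffices to treat a fixed sequence.

### A. Time Analysis

We use the standard comparison for greedy minimization of a squared norm, as in [17]. Let $G_h$ be the total charge at scale $h$ after $M$ requests, and let $\Sigma_h$ have its value at that moment. Telescoping gives $\|\Sigma_h\|^2/h\le G_h$.

Take any admissible $\mathcal S$ in (2), and put $F=\sum_{B\in\mathcal B_M\setminus\mathcal S}U_B^{\otimes2}$. A block in $\mathcal S$ is charged at most $h$. Every block is charged at most $x/h\le(2\langle\Sigma_h,U_B^{\otimes2}\rangle+\|U_B^{\otimes2}\|^2)/h$. Therefore

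$$G_h\le h|\mathcal S|+\frac{2\|\Sigma_h\|\|F\|+\|F\|^2}h\le h|\mathcal S|+\frac{G_h}2+\frac{3\|F\|^2}h.$$

It follows that $G_h\le6T$, where $T=T(a_1,\dots,a_M)$. The choice $\mathcal S=\emptyset$ has $\|F\|\le\sum_B|B|^2\le2M^2$, so also $G_h\le24M^4/h$. Hence

$$s_M=M+\sum_hG_h\le CT\lg M.$$

Pull $M$ takes place in an epoch with $2^{J-1}<s_M+2$, which ends by time $C\eta^{-1}J^82^J$. Since $M\le T$, this proves the bound on $t_M$.

### B. Local Energy Bounds

For a real interval $I$, let $\Sigma_h(I)$ be the sum of $U_B^{\otimes2}$ over the blocks kept at scale $h$ whose virtual times all lie in $I$. Define

$$\Gamma_h(I)=\Sigma_h(I)+\sqrt h\,\Sigma_1(I),\qquad\Phi(I)=\sum_{i:s_i\in I}\phi_{a_i}.$$

**Lemma 7.** *Let $h\in\mathcal H$. If $y\ge\max(1,|I|)$, then*

$$\|\Gamma_h(I)\|\le4\sqrt{hy}.\tag{7}$$

*If $|I|,|I'|\le h\le2^J$ and $J\ge2$, then*

$$\langle\Phi(I),\Phi(I')\rangle^2\le18J^2\langle\Gamma_h(I),\Gamma_h(I')\rangle.\tag{8}$$

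*Proof.* Let $[i;j]$ be the set of requests in $I$, which we may assume nonempty. The singleton $\{i\}$ contributes norm at most $1$ to $\Sigma_h(I)$. Add the other contributing blocks in the order in which they were processed. Each raises the squared norm of their partial sum by at most its value $x$ in Algorithm 1, because that partial sum is dominated by the current $\Sigma_h$. Their charges $x/h$ total at most $s_j-s_i$. Thus $\|\Sigma_h(I)\|\le1+\sqrt{h|I|}$, which gives (7).

Let $U(I)$ and $S(I)$ be the sums of $m_{a_l}$ and of $m_{a_l}^{\otimes2}$ over $l\in[i;j]$. By (3),

$$|\langle\Phi(I),\Phi(I')\rangle|\le|\langle U(I),U(I')\rangle|+\langle S(I),S(I')\rangle.$$

A block cut at scale $h$ has its last two virtual times more than $h$ apart. So if $|I|\le h$, then $[i;j]$ is a disjoint union of at most $2(J+1)\le3J$ kept blocks. By (1), $U(I)^{\otimes2}\preceq3J\Sigma_h(I)$, and hence

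$$\langle U(I),U(I')\rangle^2\le9J^2\langle\Sigma_h(I),\Sigma_h(I')\rangle.$$

Singletons are always kept, so $S(I)\preceq\Sigma_1(I)$ and $\|S(I)\|\le2\sqrt h$. Hence $\langle S(I),S(I')\rangle^2\le4h\langle\Sigma_1(I),\Sigma_1(I')\rangle$. These bounds imply (8). ∎

### C. Divergence Analysis

Fix an epoch $J$ and write $\lambda=\lambda_J$. We write $u\le v$ if $u$ is $v$ or one of its descendants. A node is *inner* for $p$ if it equals or descends from one of the two middle grandchildren of $p$. The next lemma lets us exploit cancellation between pulls.

**Lemma 8.** *Let $u$ be inner for $p$, and condition on every splitting variable except $\xi_p$. The function $g(s)=\mathbb P(s\in I_u)$ is at most $32J|u|/|p|$, and its level sets $\{g>y\}$, $y\ge0$, are subintervals of $I_p$.*

*Proof.* By symmetry, assume that $u$ lies under the left child of $p$. Translate so that this child's interval is $(0,Y]$. Then $Y$ is uniform on some $[y_0,y_1]$ with $y_1-y_0=|I_p|/(2J)\ge|p|/(8J)$. Moreover, $I_u=(\alpha Y,\alpha'Y]$ for constants $\alpha'>\alpha\ge1/4$. Thus

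$$g(s)=\frac{\big(\min(y_1,s/\alpha)-\max(y_0,s/\alpha')\big)^+}{y_1-y_0}.$$

This is the positive part of a concave function, so its level sets are intervals. If $g(s)>0$, then $s\le\alpha'y_1$, and the numerator is at most $y_1(\alpha'-\alpha)/\alpha$. By (6), this is at most $4|u|$. ∎

Take an independent copy $(I'_v)$ of the intervals, and for each frame $f$ set

$$o_f=\lambda^{-1}\langle\Phi(I_f),\Phi(I_f')\rangle.$$

Given a schedule, Willie's likelihood ratio is $\prod_t(1+\phi_{A_t}(Z_t))$. Each copy has at most one pull per frame, and two pulls in the same frame coincide with probability $1/\lambda$, independently across frames. The chi-square divergence $\chi_J$ of the epoch therefore satisfies

$$1+\chi_J=\mathbb E\prod_f(1+o_f).\tag{9}$$

Let $\mathbb E_v$ denote expectation given the splitting variables of both copies at the strict ancestors of $v$. Define the first-order term $\ell_v=\mathbb E_v\sum_{f\le v}o_f$. The following lemma, in the spirit of the John–Nirenberg inequality, controls all higher orders by the squares of these terms.

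**Lemma 9.** *Let $\kappa\le1/(4J)$. If $\mathbb E_v\sum_{u\le v}\ell_u^2\le\kappa$ almost surely for every $v$, then $\chi_J\le\sqrt\kappa+2\kappa$.*

*Proof.* Define the bounded variables

$$z_v=\mathbb E_v\prod_{f\le v}(1+o_f)-1,\qquad\Pi_v=\mathbb E_v\sum_{u<v}z_u^2.$$

At a leaf, $z_v=\ell_v$ and $\Pi_v=0$. If $v$ has children $v_0,v_1$, their subtrees are independent given the splitting variables at $v$ and above. Hence

$$z_v=\mathbb E_v[z_{v_0}+z_{v_1}+z_{v_0}z_{v_1}],\qquad\ell_v=\mathbb E_v[\ell_{v_0}+\ell_{v_1}].$$

By induction, $|z_v-\ell_v|\le\Pi_v/2$.

We next show by induction on the height that $\Pi_v\le4\kappa$. If this holds for all $u<v$, then $z_u^2\le2\ell_u^2+\Pi_u^2/2\le2\ell_u^2+2\kappa\Pi_u$. Each node has at most $J$ strict ancestors, so $\mathbb E_v\sum_{u<v}\Pi_u\le J\Pi_v$. Consequently

$$\Pi_v\le2\kappa+2\kappa J\Pi_v\le2\kappa+\Pi_v/2,$$

which completes the induction. At the root, (9) gives $\chi_J=z_v\le|\ell_v|+2\kappa\le\sqrt\kappa+2\kappa$. ∎

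It remains to verify the hypothesis. Let

$$b_u=|u|^{-2}\big\langle\Gamma_{|u|}(I_u),\Gamma_{|u|}(I'_u)\big\rangle.$$

By (6) and (7), $0\le b_u\le16$. Let $\partial v$ be the set of at most $2J+1$ nodes on the leftmost and rightmost branches starting at $v$. Every other $u\le v$ is inner for some $p\in\partial v$, as one sees from the first change of direction on the path from $v$ to $u$.

Suppose that $u$ is inner for $p$. By Lemma 8, each block lies in $I_u$ with conditional probability at most $32J|u|/|p|$, so

$$\mathbb E_p\Gamma_{|u|}(I_u)\preceq\frac{32J|u|}{|p|}\,\Gamma_{|u|}(I_p).$$

Independence of the copies and (7) give $\mathbb E_pb_u\le CJ^2|u|/|p|$. There are $|p|/|u|$ nodes of each size under $p$. Summing over sizes and over $p\in\partial v$, we obtain

$$\mathbb E_v\sum_{u\le v}b_u\le CJ^4.\tag{10}$$

Now let $f$ be a leaf that is inner for $p$. Under the conditioning of Lemma 8, the mean of $\Phi(I_f)$ is

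$$\sum_ig(s_i)\phi_{a_i}=\int_0^{32J/|p|}\Phi(\{g>y\})\,dy.$$

Apply this to both copies, and use (8) with $h=|p|$ and the monotonicity of $\Gamma_h$. This gives

$$|\mathbb E_po_f|\le\lambda^{-1}\Big(\frac{32J}{|p|}\Big)^2\,5J|p|\sqrt{b_p}.$$

At most $|p|$ leaves are inner for $p$. A leaf in $\partial v$ satisfies $|o_f|\le5\lambda^{-1}J\sqrt{b_f}$ by (8). It follows that

$$|\ell_v|\le\frac{CJ^3}\lambda\sum_{p\in\partial v}\mathbb E_v\sqrt{b_p},\qquad\text{and so}\qquad\ell_v^2\le\frac{CJ^7}{\lambda^2}\sum_{p\in\partial v}\mathbb E_vb_p.$$

Each node belongs to $\partial u$ for at most $J+1$ nodes $u$. With (10), we conclude that

$$\mathbb E_v\sum_{u\le v}\ell_u^2\le CJ^{12}/\lambda^2.$$

For $C_1$ large enough, Lemma 9 applies with $\kappa=\eta^2/(4J^4)$ and yields $\chi_J\le\eta/J^2$. The epochs are independent for a fixed sequence, so $D(P_{Z^n}\|q_0^{\otimes n})\le\sum_{J\ge2}\eta/J^2\le\eta$. ∎

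## V. Proof of Theorem 3

Write $Z=Z^n=w+\text{noise}\in\mathbb R^{nd}$, where $w_t=m_{A_t}$ is independent of the noise. Let $A\succeq0$ have $\|A\|=1$. Diagonalizing $A$ and using $-\ln(1-x)-x\le x^2$ on $[0,\frac12]$ gives

$$\ln\mathbb E_{q_0^{\otimes n}}\exp\big(\tfrac14(Z^{\mathsf T}AZ-\operatorname{tr}A)\big)\le\tfrac18.$$

By the Donsker–Varadhan inequality, covertness implies

$$\mathbb E[w^{\mathsf T}Aw]\le4\eta+\tfrac12\le5.\tag{11}$$

Let $L=\lg n$. For a set $I$ of times put $V_I=\sum_{t\in I}w_t$, and define

$$Q_h=\sum_{I\in\mathcal B_n,\,|I|\le h}V_I^{\otimes2}.$$

The *span* of $B\in\mathcal B_M$ is $\sigma_B=[t_{\min B};t_{\max B}]$, so that $U_B=V_{\sigma_B}$. Blocks of equal size have disjoint spans, and each span is a disjoint union of at most $2L$ members of $\mathcal B_n$. Together with (1), this gives

$$\sum_B|\sigma_B|\le Ln,\qquad\sum_{B:|\sigma_B|\le h}U_B^{\otimes2}\preceq2L^2Q_h.\tag{12}$$

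### A. A Fixed Sequence

Consider any random schedule of $\mathbf a$, and let $\Omega=\mathbb E[ww^{\mathsf T}]$. For $I\in\mathcal B_n$ of size $2^j$, the matrices $2^{-j}\mathbb EV_I^{\otimes2}$ are compressions of $\Omega$ to mutually orthogonal subspaces. There are at most $n2^{-j}$ of them, so by the Cauchy–Schwarz inequality

$$\|\mathbb EQ_h\|\le\sum_{2^j\le h}\sqrt{n2^j}\,\|\Omega\|\le4\sqrt{nh}\,\|\Omega\|.$$

Take $\mathcal S=\{B:\mathbb P(|\sigma_B|>h)>1/2\}$, which contains no singleton. Taking expectations in (12) gives $h|\mathcal S|\le2Ln$ and $\sum_{B\notin\mathcal S}U_B^{\otimes2}\preceq4L^2\mathbb EQ_h$. Hence

$$T(\mathbf a)\le3Ln+256L^4n\|\Omega\|^2.\tag{13}$$

For a covert schedule, (11) with $A$ proportional to $\Omega$ gives $\|\Omega\|\le5$. This proves the last assertion of (a).

If $T(\mathbf a)\ge300\rho^2nL^4$, then (13) forces $\|\Omega\|\ge\rho$ for every random schedule. The possible matrices $\Omega$ form a compact convex set. Let $\Omega_*$ be its point of least norm and put $A=\Omega_*/\|\Omega_*\|$. Then every schedule satisfies $\mu:=w^{\mathsf T}Aw\ge\|\Omega_*\|\ge\rho$.

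When Alice is idle, the statistic $Z^{\mathsf T}AZ-\operatorname{tr}A$ has mean $0$ and variance $2$. Under a schedule, it has mean $\mu$ and variance $2+4w^{\mathsf T}A^2w\le2+4\mu$. Chebyshev's inequality at the threshold $\rho/2$ gives both error bounds.

### B. Arbitrary Policies

Apply (11) to the normalized projection onto the signals that are constant on each block of size $2^j$ in $\mathcal B_n$ and zero elsewhere. Its rank is at most $dn2^{-j}$, so $\mathbb E\sum_{|I|=2^j}\|V_I\|^2\le5\sqrt{dn2^j}$. Thus $W=\sum_{I\in\mathcal B_n}\|V_I\|^2/\sqrt{dn|I|}$ satisfies

$$\mathbb EW\le5L,\qquad\|Q_h\|\le\operatorname{tr}Q_h\le W\sqrt{dnh}\quad\text{for all }h\ge1.\tag{14}$$

Choosing $\mathcal S=\{B:|\sigma_B|>h\}$ and using (12), we find that the realized cost is at most $2Ln+4L^4W^2dn$. By Markov's inequality, $W\le5L/\epsilon$ with probability at least $1-\epsilon$, which proves (b). ∎

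## VI. Proof of Theorem 6

### A. Achievability

Let $N$ be the least power of two with $N\ge8\Delta^{-2}\ln(R/\delta)$. Starting from the empty string, pull each child $N/2$ times and move to the one with the larger total reward. The error probability is at most $Re^{-N\Delta^2/8}\le\delta$, and $M=NR$.

Let $F_k$ be the norm of $\sum U_B^{\otimes2}$ over the $k$ blocks of size $M/k$, and put $H=\beta^2N^2R^{3/2}d^{-1/2}$. Each mean is the projection of some $\beta e_j$ orthogonally to $\mathbf 1$, and this projection cannot increase $F_k$.

- If $k\ge R$, each block lies within one depth and each direction occurs $k/d$ times. So $F_k\le\beta^2M^2/(k\sqrt d)\le H/\sqrt k$.
- If $R/d\le k\le R$, each block covers $r=R/k$ directions. There are $d/r$ disjoint sets of directions, each occurring $R/d$ times. So $F_k\le(R/d)\beta^2N^2r\sqrt{d/r}=H/\sqrt k$.
- If $k\le R/d$, every $U_B$ vanishes.

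The assumptions give $\max(M,F_M^2)\le\beta^4M^2/d\le H$. Since $U_{[1;M]}=0$, (4) yields the bound on $T_0$.

At scale $h$, put in $\mathcal S$ all non-singleton blocks with $k\le H/h$. Then $h|\mathcal S|\le2H$, and the remaining sum has norm at most $F_M+4\sqrt{Hh}\le5\sqrt{Hh}$. Thus $T\le28H$, and Theorem 2 gives the deadline $O(n_0\lg^{11}R)$.

### B. Converse

Consider a covert policy with error at most $\delta$ and deadline $n$. We may assume that $n\le n_0\le R^{42}$. Draw $\theta$ uniformly, and regard the final decision as an unobserved pull at time $n+1$. Let $g=\lceil120\ln R\rceil$ and $G=\lfloor(R-1)/g\rfloor$.

We first show that the tree must be explored in order. For $0\le i\le G$, let $\tau_i$ be the first time at which a prefix of $\theta$ longer than $ig$ is pulled. For $i\ge1$, let $k_i$ count the pulls before $\tau_i$ of prefixes with length in $((i-1)g,ig]$. These pulls lie in the window $I_i=[\tau_{i-1};\tau_i-1]$. Define

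$$E_i=\{\tau_i\le n+1,\ k_i\le g\Delta^{-2}/4\}.$$

Let $\mathbb P_{\theta,i}$ be the law obtained by setting to zero the reward means of all prefixes longer than $(i-1)g$. Under this law the actions do not depend on the later bits of $\theta$. So the average of $\mathbb P_{\theta,i}(E_i)$ over $\theta$ is at most $(n+1)2^{-g}$.

Up to the choice of the arm at time $\tau_i$, the likelihood ratio $\Lambda=d\mathbb P_\theta/d\mathbb P_{\theta,i}$ involves only the $k_i$ counted pulls. Moreover, $\Lambda^2e^{-k_i\Delta^2}$ is a stopped nonnegative martingale of mean one under $\mathbb P_{\theta,i}$. By the Cauchy–Schwarz inequality, $\mathbb P_\theta(E_i)^2\le e^{g/4}\mathbb P_{\theta,i}(E_i)$. Averaging over $\theta$ and summing over $i$,

$$\mathbb P\Big(\bigcup_iE_i\Big)\le R\sqrt{n+1}\,e^{-g/5}\le1/R.$$

With probability at least $\frac12-\frac1R-\frac1{10}>0$, the decision is correct, no $E_i$ occurs, and $W\le50L$ in (14). Fix such an outcome.

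In each of the disjoint windows $I_i$, some depth is pulled at least $\Delta^{-2}/4$ times. If the window contains $M_i$ pulls in all, the corresponding coordinate of $V_{I_i}$ is at least $\beta(\Delta^{-2}/4-M_i/d)$. Hence either $M_i\ge d\Delta^{-2}/8$ or $\|V_{I_i}\|\ge\beta\Delta^{-2}/8$.

Suppose that the first alternative holds in at least $G/2$ windows. Since $\|m_a\|^2\ge\beta^2/2$, (14) gives

$$cGd\beta^2\Delta^{-2}\le\operatorname{tr}Q_1\le50L\sqrt{dn}.$$

Therefore $n\ge cR^2d\beta^4\Delta^{-4}/\lg^4R\ge cn_0/\lg^4R$, by the lower bound on $\beta^2$.

Otherwise, at least $G/4$ windows satisfy the second alternative and have length at most $h=4n/G$. Splitting each into at most $2L$ blocks gives

$$cG\beta^2\Delta^{-4}\le2L\operatorname{tr}Q_h\le200L^2n\sqrt{d/G}.$$

Again $n\ge cn_0/\lg^4R$. ∎

## Appendix A
## Proof of Proposition 5

Write $L=\lg M$ and $E=\|\sum_im_{a_i}^{\otimes2}\|$. Taking $h=1$ in (2) shows that $M+E^2\le T$.

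*Part (a).* For $h\in\mathcal H\cap(T,2T]$, the minimizing $\mathcal S$ is empty, so every block has $\|U_B\|^4\le hT\le2T^2$. Since $[1;M]$ is a disjoint union of at most $L$ blocks, $\omega:=\|U_{[1;M]}\|^2\le2L^2T$. By (4), $T_0\le CL^2T$.

Suppose that the means have nonnegative inner products, and set $\omega_B=\langle U_B,U_{[1;M]}\rangle$. Then

$$0\le\langle U_B,U_{B'}\rangle\le\omega_B,\qquad\sum_B\omega_B\le L\omega,\qquad\sum_{B,B'}\langle U_B,U_{B'}\rangle\le L^2\omega.$$

Let $\mathcal S$ consist of the non-singleton blocks with $\omega_B>h$, so that $h|\mathcal S|\le L\omega$. The other non-singleton blocks satisfy $\|\sum U_B^{\otimes2}\|^2=\sum\langle U_B,U_{B'}\rangle^2\le hL^2\omega$. Thus $T\le M+L\omega+2L^2\omega+2E^2\le CL^2T_0$.

*Part (b).* Let $\mathcal V$ be the last term of (5). Put $P=\sum_{B\in\mathcal B_M}|U_B|^{4/3}$ and $H=P^{3/2}$. The case $P=0$ is trivial. Blocks of one size are disjoint, so $P\le L\mathcal V^{2/3}$. Splitting intervals into blocks and applying Hölder's inequality gives $\mathcal V^{2/3}\le(2L)^{1/3}P$. It therefore suffices to prove

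$$T\le M+2E^2+3H,\qquad H\le CL^{3/2}T.$$

For the first bound, let $\mathcal S$ contain the $\lfloor H/h\rfloor$ non-singleton blocks with the largest $|U_B|$, or all of them if there are fewer. Each remaining non-singleton block has $|U_B|^{4/3}\le Ph/H$. Their squares thus sum to at most $P\sqrt{Ph/H}=\sqrt{Hh}$. The braces in (2) are then at most $H+(E+\sqrt{Hh})^2/h\le3H+2E^2$.

For the second bound, arrange the values $U_B^2$ as $x_1\ge x_2\ge\cdots$. There are at most $2M\le2T$ of them. For an index $k$, choose $h\in\mathcal H$ with $2T/k\le h<4T/k$. The minimizing $\mathcal S$ has at most $T/h\le k/2$ members, so

$$kx_k/2\le\sqrt{Th}\le2T/\sqrt k.$$

Hence $x_k\le4Tk^{-3/2}$, and $P=\sum_kx_k^{2/3}\le CLT^{2/3}$. ∎
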